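\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{Def}[thm]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wt}{wt}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ot}{\otimes}
\newcommand{\bx}{\boxtimes}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}

\title{Bosons, Fermions, and Stabilizers from Two Laws of Quantum Convolution}
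\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bosonic Gaussian states, fermionic Gaussian states, and stabilizer states each arise in a central limit theorem, for a convolution built from a given phase space. We prove a converse in which no phase space is given. Consider a convolution implemented by a unitary on two copies of a system and a partial trace. Assume the exchange law $(\rho_1\bx\rho_2)\bx(\rho_3\bx\rho_4)=(\rho_1\bx\rho_3)\bx(\rho_2\bx\rho_4)$, for the ordinary or the fermionic swap, and a relaxation law that is automatic when the convolution is also commutative. In infinite dimension, assume that the unitary conserves an energy with finitely many eigenstates below each bound. We show that the observables are then generated by free bosonic modes, free fermionic modes, and a projective representation of a finite group, and we determine the convolution on all three. For qudits with the ordinary swap, the two laws force a nice error basis, which in prime dimension is the Weyl basis. Such a qudit convolution exists in dimension $D$ if and only if $D\not\equiv2\pmod 4$, and non-abelian ones exist on two qutrits. We prove a central limit theorem for all convolutions in the classification, for centered even inputs of bounded energy. In odd dimension it has only finitely many limits, so the two laws allow no continuous analogue of matchgate states there.
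\end{abstract}

\maketitle

\section{Introduction}

Quantum information theory has three standard families of ``Gaussian'' states. Continuous-variable (CV) systems have the bosonic Gaussian states, and fermions have the quasi-free states that underlie matchgate circuits. Both families come from a central limit theorem: one obtains them by mixing many copies of a centered state on beam splitters~\cite{CH71,Hudson73,GvW78}. Bu, Gu, and Jaffe found a third such theorem, for discrete-variable (DV) systems~\cite{BGJ,BGJb}. They defined a convolution of qudit states, showed that it never lowers entropy, and proved that its iterates approach stabilizer states. Their convolution has since been applied to stabilizer testing, to measures of magic, and to entropy inequalities~\cite{BGJc,BGJd,Goodarzi}, and parallel methods have been developed for fermions and bosons~\cite{LyuBu,Matsuda}.

In each case the convolution is designed with the answer at hand. The unitary in~\cite{BGJ} is a Clifford gate, just as the optical beam splitter is a Gaussian gate. So these theorems do not say whether some other unitary would single out some other family of states. For instance, one of the open problems in~\cite{BGJ} is whether convolution can lead to matchgates for qudits.

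This paper addresses the converse question: ``which quantum systems have a convolution, and what can its Gaussian states be?'' We start from a unitary with no Weyl operators, canonical relations, or group action, and derive these structures from the behavior of the convolution.

\subsection{Summary of Main Results}

The main assumption comes from the classical convolution $sX+tY$ of independent random variables. In the two-step sum
\[
s(sX_1+tX_2)+t(sX_3+tX_4),
\]
the inputs $X_2$ and $X_3$ can be exchanged. We call this the \emph{exchange law}. A second assumption, the \emph{relaxation law}, says that repeated mixing with the equilibrium state erases the input. We allow a fermionic parity. We also allow infinite dimension, provided that the unitary conserves an energy with finitely many eigenstates below each bound. The results are stated in the main text and proved in full in the appendices.

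\begin{enumerate}
\item We classify the convolutions that obey both laws (Theorem~\ref{thm:main}). The observables are generated by free bosons, free fermions, and a projective representation of a finite group. The convolution is a beam splitter on the modes, and it maps each group element to a tensor product of two. For a commutative convolution, the exchange law alone suffices.

\item For a DV system, the two laws hold exactly when the convolution multiplies characteristic functions with respect to a nice error basis (Theorem~\ref{thm:DV}). The entropy inequality of~\cite{BGJ} is then a consequence. In prime dimension the basis is the Weyl basis, so the stabilizer formalism is the only possibility (Corollary~\ref{cor:prime}).

\item A DV convolution obeying both laws exists in dimension $D$ if and only if $D\not\equiv2\pmod4$. A commutative one exists if and only if $D$ is odd (Theorem~\ref{thm:dim}).

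\item The finite group need not be abelian. We give a non-abelian beam splitter on two qudits of odd prime dimension $d$ (Proposition~\ref{prop:exotic}). For $d\ge5$, its Gaussian states include cubic-phase magic states.

\item We prove one central limit theorem for all convolutions obeying both laws, for centered even inputs of bounded energy (Theorem~\ref{thm:CLT}). In odd dimension there are only finitely many limit states. Within these laws, this rules out a continuous family of matchgate-like Gaussians for odd qudits (Corollary~\ref{cor:match}).
\end{enumerate}

In algebra, the exchange law is called mediality or bisymmetry. The closest classical result is the theorem of Toyoda, Murdoch, and Bruck that a medial quasigroup is affine over an abelian group~\cite{Toyoda,Murdoch,Bruck}. See also Acz\'el's theorem on means~\cite{Aczel}, and~\cite{JK,KT} for medial groupoids and algebras. The quasigroup theorem assumes that one can divide, whereas a quantum convolution discards half of its output. Our conclusion has the shape of the Cartier--Kostant--Milnor--Moore theorem, which builds a cocommutative Hopf superalgebra from primitive and group-like elements~\cite{MM,Kostant}. We borrow that viewpoint. The theorem itself does not apply, since a convolution is generally not associative and has no unit.

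In physics, Bauer and Lloyd describe Clifford, free-boson, and free-fermion models in one formalism, starting from abelian groups and Hopf superalgebras~\cite{BL}. Medina S\'anchez and Daki\'c classify particle statistics, starting from an action of the full unitary group on the modes~\cite{MSD}. Speicher's classification of notions of independence~\cite{Speicher} is similar in spirit, but it varies the product of states, which we keep fixed. We know of no earlier result that derives a phase space from a single two-input unitary.

\section{Preliminaries}

A \emph{system} is a separable Hilbert space $\cH$ with a parity operator $\Pi=\Pi^\dag=\Pi^{-1}$ and a Hamiltonian $h\ge0$ that commutes with $\Pi$. We require that each spectral subspace $\cH_{\le E}$ of $h$ has finite dimension, and that $\ker h\neq0$. Write $\cH_E$ for the eigenspace of energy $E$ and $P_E$ for its projection. The \emph{equilibrium state} is
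\[
\tau=P_0/D_0,\qquad D_0=\dim\cH_0 .
\]
A \emph{DV system} is the special case $\cH=\mathbb{C}^D$, $\Pi=I$, $h=0$. There $\tau$ is maximally mixed, and all conditions on parity and energy below are empty.

An operator $a$ on $\bigcup_E\cH_{\le E}$ has \emph{frequency} $\omega$ if $a\cH_E\subset\cH_{E-\omega}$ for all $E$. Finite sums of such operators form a $*$-algebra $\cA$. Let $\cT_E$ be the space of operators supported on $\cH_{\le E}$, and let $\cT=\bigcup_E\cT_E$. A state in $\cT$ has \emph{bounded energy}. We view $x\in\cT$ as the functional $x(a)=\Tr[xa]$.

Vectors and operators are graded by $\Pi$, and $|a|\in\{0,1\}$ denotes parity. Tensor products follow the usual fermionic sign rule,
\[
(a\ot b)(\psi\ot\phi)=(-1)^{|b||\psi|}a\psi\ot b\phi,\qquad
(x\ot y)(a\ot b)=(-1)^{|y||a|}x(a)y(b).
\]
A permutation of tensor factors gives a sign for each exchange of two odd factors. We write $[a,b\}=ab-(-1)^{|a||b|}ba$.

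\begin{Def}[\bf Convolution]
Let $\cH,\cH'$ be systems, and let $U:\cH\ot\cH\to\cH\ot\cH'$ be a unitary that conserves total parity and total energy. Define
\[
\Delta(a)=U^\dag(a\ot I)U,\qquad x\bx y=(x\ot y)\circ\Delta\qquad(x,y\in\cT).
\]
For even states this reads $\rho\bx\sigma=\Tr_{\cH'}[U(\rho\ot\sigma)U^\dag]$.
\end{Def}

For a DV system, every unitary on $\mathbb{C}^D\ot\mathbb{C}^D$ defines a convolution. In general, energy conservation gives $\dim\cH'_0=D_0$, and
\begin{equation}\label{eq:basic}
\tau\bx\tau=\tau,\qquad \cT_E\bx\cT_{E'}\subset\cT_{E+E'},\qquad \cT_E\subset\cT_E\bx\cT_E .
\end{equation}
Here a product of subspaces means the span of the products. The last inclusion holds because $x$ is the output for the input $U^\dag(x\ot\tau')U$, where $\tau'$ is the equilibrium state of $\cH'$. We set
\[
Lx=x\bx\tau,\qquad Rx=\tau\bx x .
\]
These are quantum channels that preserve each $\cT_E$.

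\section{Classification of convolutions}

\subsection{Two laws}

\begin{Def}[\bf Exchange and relaxation]
A convolution obeys the exchange law if, for all $x_i\in\cT$ of definite parity,
\begin{equation}\label{eq:exchange}
(x_1\bx x_2)\bx(x_3\bx x_4)=(-1)^{|x_2||x_3|}(x_1\bx x_3)\bx(x_2\bx x_4).
\end{equation}
It obeys the relaxation law if $L^k\rho\to\tau$ and $R^k\rho\to\tau$ as $k\to\infty$, for every state $\rho\in\cT$. It is commutative if $x\bx y=(-1)^{|x||y|}y\bx x$.
\end{Def}

Equation~\eqref{eq:exchange} says that the four-input channel is unchanged by a swap of its two middle inputs. For $\Pi=I$ it is enough to check it on states. The relaxation law is the homogenization property of~\cite{Ziman}.

Both laws hold for the bosonic and fermionic beam splitters of transmissivity strictly between $0$ and $1$. They also hold for all the positive invertible convolutions of~\cite{BGJ}. Neither law implies the other. The trivial convolution $\rho\bx\sigma=\rho$ obeys only the first. The partial swap of~\cite{ADO} obeys only the second, as Theorem~\ref{thm:DV} will show.

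\subsection{The normal form}

\begin{Def}[\bf Normal form]\label{def:normal}
A normal form for a convolution consists of the following data.
\begin{enumerate}
\item \emph{Modes.} There is a family of operators $a_j$ of frequencies $\omega_j>0$, each even (bosonic) or odd (fermionic). There are also odd Hermitian operators $\gamma_1,\dots,\gamma_m$ of frequency zero. Either family may be empty. They satisfy
\[
[a_i,a_j^\dag\}=\delta_{ij},\qquad [\gamma_i,\gamma_j\}=2\delta_{ij},\qquad [a_i,a_j\}=[a_i,\gamma_j\}=0 .
\]
Moreover $\cH\simeq\mathcal{F}\ot\cH_0$, where $\mathcal F$ is the Fock space of the $a_j$, and $h=\sum_j\omega_ja_j^\dag a_j$.

\item \emph{A finite group.} There is a projective representation $g\mapsto W_g$ of a finite group $G$ by even unitaries that commute with $h$. Conjugation by $W_g$ preserves the span of the $a_j$ and the span of the $\gamma_j$. Put $\gamma_J=\prod_{j\in J}\gamma_j$ for $J\subset\{1,\dots,m\}$. The restrictions of the $W_g\gamma_J$ to $\cH_0$ form a basis of all operators on $\cH_0$, orthonormal for $\tau(a^\dag b)$. In particular,
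\begin{equation}\label{eq:count}
D_0^2=2^m|G| .
\end{equation}

\item \emph{The convolution.} For every $j$, every $\gamma$ in the span of the $\gamma_j$, and every $g\in G$,
\begin{align}
\Delta(a_j)&=s_j\,a_j\ot I+t_j\,I\ot a_j,\label{eq:nf1}\\
\Delta(\gamma)&=S\gamma\ot I+I\ot T\gamma,\label{eq:nf2}\\
\Delta(W_g)&=c(g)\,W_{\alpha g}\ot W_{\beta g}.\label{eq:nf3}
\end{align}
Here $s_j,t_j$ are nonzero complex numbers with $|s_j|^2+|t_j|^2=1$. The real $m\times m$ matrices $S,T$ are invertible, commute, and satisfy $S^\dag S+T^\dag T=I$. The maps $\alpha,\beta$ are commuting automorphisms of $G$, and $|c(g)|=1$.
\end{enumerate}
\end{Def}

The modes and the $W_g$ generate all observables. So a normal form determines the convolution.

\begin{thm}[\bf Classification of quantum convolutions]\label{thm:main}
A convolution obeys the exchange and relaxation laws if and only if it has a normal form. A commutative convolution that obeys the exchange law also obeys the relaxation law.
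\end{thm}

The intuition is as follows. The exchange law makes $L$ and $R$ commute, and unitarity confines their nontrivial joint eigenvalues $(\lambda,\mu)$ to the ball $|\lambda|^2+|\mu|^2\le1$. Eigenoperators on the sphere split linearly, as in~\eqref{eq:nf1}. Their graded commutators also split linearly, but with eigenvalues inside the ball, and this forces them to be scalars. That is the origin of the canonical relations. Whatever the modes do not account for is erased by $L$ and $R$ in finitely many steps. In that part, the symmetry of deep convolution trees and Hilbert's Nullstellensatz produce operators that split as in~\eqref{eq:nf3}.

If $D_0=1$, then~\eqref{eq:count} gives $m=0$ and $|G|=1$. This yields a characterization of free fields.

\begin{cor}[\bf Unique ground state]
Suppose that a system with a unique ground state has a convolution obeying both laws. Then it is a Fock space of free bosons and fermions, and the convolution is the ordinary beam splitter~\eqref{eq:nf1} on each mode.
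\end{cor}

\section{Convolution in DV systems}\label{sec:DV}

\subsection{Nice error bases}

A \emph{nice error basis}~\cite{Knill,KR} on $\mathbb{C}^D$ is a projective unitary representation $g\mapsto w_g$ of a group $G$ of order $D^2$, with $\Tr w_g=0$ for $g\neq1$. The Weyl operators are the standard example. We take $w_1=I$ and define the characteristic function by $\Xi_\rho(g)=\Tr[\rho w_g]$, so that $\rho=D^{-1}\sum_g\Xi_\rho(g)w_g^\dag$. Let $H$ denote the von Neumann entropy.

\begin{thm}[\bf DV convolutions]\label{thm:DV}
For the convolution defined by a unitary on $\mathbb{C}^D\ot\mathbb{C}^D$, the following are equivalent.
\begin{enumerate}
\item The exchange and relaxation laws hold.
\item The exchange law holds, and $H(\rho\bx\sigma)\ge\max\{H(\rho),H(\sigma)\}$ for all states $\rho,\sigma$.
\item There are a nice error basis $\{w_g\}_{g\in G}$, commuting automorphisms $\alpha,\beta$ of $G$, and phases $c(g)$ such that
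\begin{equation}\label{eq:duality}
\Xi_{\rho\bx\sigma}(g)=c(g)\,\Xi_\rho(\alpha g)\,\Xi_\sigma(\beta g).
\end{equation}
\end{enumerate}
These conditions hold whenever $(\rho_1\bx\rho_2)\bx(\rho_3\bx\rho_4)$ is symmetric in its four inputs. The convolution determines the basis up to phases and relabeling.
\end{thm}

Thus the convolution-multiplication duality and the ``second law'' of~\cite{BGJ} are equivalent in the presence of the exchange law. In prime dimension one can say more.

\begin{cor}[\bf Uniqueness of the stabilizer formalism]\label{cor:prime}
Let $d$ be an odd prime. Up to a unitary change of basis, the DV convolutions on $\mathbb{C}^d$ that obey both laws are exactly those given by~\eqref{eq:duality} with the Weyl basis, a character $c$ of $G=\mathbb{Z}_d^2$, and commuting matrices $\alpha,\beta\in GL_2(\mathbb{Z}_d)$ such that $\det\alpha+\det\beta=1$.
\end{cor}

The single-qudit convolutions of~\cite{BGJ} are those with $\alpha,\beta$ diagonal and $c=1$.

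\subsection{Dimensions that admit a convolution}

It was noted in~\cite{BGJ} that their construction has no valid parameters for $d=2$. The next result shows which obstructions are independent of the construction.

\begin{thm}[\bf Existence]\label{thm:dim}
A DV convolution on $\mathbb{C}^D$ obeying both laws exists if and only if $D\not\equiv2\pmod4$. A commutative DV convolution obeying the exchange law exists if and only if $D$ is odd.
\end{thm}

In particular, no number of qubits carries a commutative two-input convolution that obeys the exchange law for the ordinary swap. The qubit convolution of~\cite{BGJc} avoids this by using at least three inputs. The case $D=6$ is also of interest. The perfect tensor of~\cite{Rather} gives a convolution that satisfies the entropy inequality, but no such convolution can obey the exchange law.

\subsection{Example: a non-abelian beam splitter}

Let $d$ be an odd prime and $\xi=e^{2\pi i/d}$. On two qudits, with all arithmetic in $\mathbb{Z}_d$, define
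\begin{equation}\label{eq:exotic}
U\ket{x,y}\ket{x',y'}=\Big|\frac{x+x'}2,\frac{y+y'}2\Big\rangle\;\Big|x-x',\ y-y'-\frac{x^2-x'^2}{2}\Big\rangle .
\end{equation}

\begin{prop}[\bf Non-abelian convolution]\label{prop:exotic}
The convolution defined by~\eqref{eq:exotic} is commutative and obeys both laws. Its group $G$ is non-abelian, so it is not of the form~\eqref{eq:duality} for Weyl operators in any basis. The pure states
\[
\ket{\psi_j}=\frac1d\sum_{x,y}\xi^{j(x^3-3xy)}\ket{x,y},\qquad j\in\mathbb{Z}_d,
\]
satisfy $\psi_j\bx\psi_j=\psi_{2j}$.
\end{prop}

The group comes from a simply transitive affine action, as in the construction of Etingof and Gelaki~\cite{EG}. For $d\ge5$ and $j\neq0$, the state $\psi_j$ is a magic state. It recurs under iteration, so by the next theorem it is a Gaussian state of this convolution.

\section{The central limit theorem}

Fix a convolution in normal form. A \emph{field} is a finite linear combination of the $a_j$, $a_j^\dag$, and $\gamma_j$. Let $\cN$ be the algebra of polynomials in the fields. An even state is \emph{centered} if it vanishes on all fields.

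\begin{Def}[\bf Gaussian state]
A centered even state $\sigma$, with all moments of $h$ finite, is Gaussian if two conditions hold.
\begin{enumerate}
\item Fields obey Wick's rule: $\sigma(b_1\cdots b_l)$ is the sum over pairings of the products of the $\sigma(b_ib_j)$, $i<j$, with fermionic signs.
\item For each $g\in G$, either $|\sigma(W_g)|=1$, or $\sigma(nW_g)=0$ for all $n\in\cN$.
\end{enumerate}
\end{Def}

For a DV system, we extend the mean state of~\cite{BGJ} to a nice error basis:
\[
\cM(\rho)=\frac1D\sum_{g\in K}\Xi_\rho(g)w_g^\dag,\qquad K=\{g:|\Xi_\rho(g)|=1\}.
\]
An element $g$ lies in $K$ exactly when $w_g$ acts as a scalar on the support of $\rho$. Hence $K$ is a subgroup, and $g\mapsto\overline{\Xi_\rho(g)}\,w_g$ is an ordinary representation of $K$. The state $\cM(\rho)$ is the normalized projection onto its fixed vectors. These projections are the DV Gaussian states. For the Weyl basis they are the minimal stabilizer-projection states of~\cite{BGJ}. Table~\ref{tab} lists the unmixed cases.

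\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Normal form & Convolution & Gaussian states\\
\hline
Bosonic modes only & Optical beam splitter & Centered bosonic Gaussian states\\
Fermionic modes only & Fermionic beam splitter & Quasi-free states\\
Weyl basis only & Clifford convolution & Minimal stabilizer-projection states\\
Non-abelian group only & For example, Eq.~\eqref{eq:exotic} & Projections stabilized by subgroups of $G$\\
\hline
\end{tabular}
\caption{\label{tab}Special cases of the normal form.}
\end{table}

Let $r$ be the order of the automorphism $\alpha^{-1}\beta$, and set
\[
N_k=\min_{i}\sum_{j\equiv i\ (\mathrm{mod}\ r)}\binom kj .
\]
Then $N_k/2^k\to1/r$, and $N_k=2^k$ when $\alpha=\beta$. Let $\eta(\rho)$ be the largest of the numbers $|\rho(W_g)|$ that are less than $1$, or $0$ if there are none. Thus $1-\eta(\rho)$ plays the role of the magic gap of~\cite{BGJ}.

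\begin{thm}[\bf Central limit theorem]\label{thm:CLT}
Let a convolution obey both laws, and let $\rho$ be a centered even state of bounded energy. Put $\rho_0=\rho$ and $\rho_{k+1}=\rho_k\bx\rho_k$. Then $\{\rho_k\}$ is relatively compact in trace norm, and all its limit points are Gaussian.

For a DV system this applies to every state, and
\[
\|\rho_k-\cM(\rho_k)\|_1\le D\,\eta(\rho)^{N_k}\qquad\text{whenever }N_k\ge1 .
\]
In that case there are finitely many Gaussian states. If the DV convolution is commutative, each of them occurs as a limit point.
\end{thm}

One has to allow several limit points, since the iterates may cycle as in Proposition~\ref{prop:exotic}.

\begin{cor}[\bf No continuous Gaussian family in odd dimension]\label{cor:match}
Let $\cH$ be a system of odd finite dimension, with any parity operator and Hamiltonian. For a convolution on $\cH$ obeying both laws, only finitely many states are limit points of the sequences $\rho_{k+1}=\rho_k\bx\rho_k$.
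\end{cor}

Matchgate states form a continuous family. So a qudit analogue in odd dimension cannot arise from such a central limit theorem, for either the ordinary or the fermionic swap.

\section{Some open problems}

The following questions lie outside what we prove.
\begin{enumerate}
\item The CV amplifier does not conserve energy. Does a version of Theorem~\ref{thm:main} hold without energy conservation, with a locally compact group in place of $G$?
\item Parafermions are exchanged by a braiding. Does a braided exchange law admit new Gaussian states?
\item What is the classification for convolutions with three or more inputs?
\item Which non-abelian nice error bases carry automorphisms as in Theorem~\ref{thm:DV}, and which of their Gaussian states can be simulated efficiently?
\item If the exchange law holds approximately, is the convolution close to a normal form, with a bound independent of the dimension?
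\end{enumerate}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We assume the exchange law until the last subsection. Let $S=(\id\ot\tau)\Delta$ and $T=(\tau\ot\id)\Delta$ be the transposes of $L$ and $R$. They are unital and completely positive. The matrices in~\eqref{eq:nf2} will be their restrictions.

Substituting $\tau=\tau\bx\tau$ in~\eqref{eq:exchange} gives
\begin{equation}\label{eq:endo}
L(x\bx y)=Lx\bx Ly,\qquad R(x\bx y)=Rx\bx Ry,\qquad LR=RL .
\end{equation}

\subsection{Rearranging a tree}

The \emph{product of depth $k$} is the convolution of $2^k$ inputs along the full binary tree. Its transpose $\Delta_k$ is a unital $*$-homomorphism. Label the leaves by words $\ell\in\{0,1\}^k$, read from the root, with $0$ for left and $1$ for right. The weight $\wt(\ell)$ is the number of ones. If a leaf of weight $j$ carries $x$ and all other leaves carry $\tau$, the product is $L^{k-j}R^jx$.

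\begin{lem}[\bf Rearrangement]\label{lem:tree}
The product of depth $k$ is invariant under every permutation of the leaves that preserves weights, taken with its fermionic sign.
\end{lem}

\begin{proof}
For $k\le2$ this is trivial or is~\eqref{eq:exchange}. Let $k\ge3$ and $1\le j\le k-1$. By induction, we may permute freely the leaves of weight $j$ that have a given first letter. It remains to find one allowed transposition that joins the two first letters.

By~\eqref{eq:exchange} at the root, the involution $\pi$ that exchanges $01\ell$ with $10\ell$ for all $\ell$ is allowed. If $j\le k-2$, choose leaves $00\ell$ and $01\ell'$ of weight $j$. Conjugating their transposition by $\pi$ gives the transposition of $00\ell$ and $10\ell'$. If $j=k-1$, start instead from leaves $11\ell$ and $10\ell'$.
\end{proof}

\subsection{The joint spectrum of $L$ and $R$}

Let $\fn$ be the traceless part of $\cT$, and let $\fn_E=\fn\cap\cT_E$. Each $\fn_E$ has finite dimension and is invariant under $L$ and $R$. So $\fn$ is the direct sum of joint generalized eigenspaces $\fn(\lambda,\mu)$. Write $\fn_E(\lambda,\mu)=\fn(\lambda,\mu)\cap\cT_E$. By~\eqref{eq:endo},
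\begin{equation}\label{eq:grading}
\fn(\lambda,\mu)\bx\fn(\lambda',\mu')\subset\fn(\lambda\lambda',\mu\mu').
\end{equation}
With $x_0=x-(\Tr x)\tau$ and $y_0=y-(\Tr y)\tau$, we also have
\begin{equation}\label{eq:expand}
x\bx y=x_0\bx y_0+(\Tr y)Lx+(\Tr x)Ry-(\Tr x)(\Tr y)\tau .
\end{equation}

\begin{lem}[\bf The unit ball]\label{lem:ball}
If $\fn_E(\lambda,\mu)\neq0$, then $|\lambda|^2+|\mu|^2\le1$. If this inequality is strict, then $\fn_E(\lambda,\mu)\subset\fn_E\bx\fn_E$.
\end{lem}

\begin{proof}
By duality there is a nonzero operator $a$ on $\cH_{\le E}$ such that
\[
\tau(a)=0,\qquad (Lx)(a)=\lambda x(a),\qquad (Rx)(a)=\mu x(a)\qquad(x\in\cT_E).
\]
Since $L$ and $R$ preserve parity and frequency, we may take $a$ of definite parity and frequency. Replacing $a$ by $a^\dag$ conjugates $\lambda$ and $\mu$, so we may assume that the frequency is nonnegative.

Let $F$ be the least energy with $aP_F\neq0$. Let $X,A_1,A_2$ be the restrictions of $\Delta(a)$, $a\ot I$, $I\ot a$ to total energy $F$. By the minimality of $F$ and energy conservation, all three have the same squared Hilbert--Schmidt norm $M=D_0\|aP_F\|_2^2$.

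The operators $A_1$ and $A_2$ are orthogonal. For $F>0$ they are supported on $\cH_F\ot\cH_0$ and $\cH_0\ot\cH_F$. For $F=0$, orthogonality follows from $\tau(a)=0$. Taking $x=P_Fa^\dag$ gives
\[
\Tr[A_1^\dag X]=D_0\,(Lx)(a)=\lambda M,\qquad \Tr[A_2^\dag X]=D_0\,(Rx)(a)=\mu M .
\]
Bessel's inequality proves the first claim.

Now suppose that $\fn_E(\lambda,\mu)\not\subset\fn_E\bx\fn_E$. The subspace $\fn_E\cap(\fn_E\bx\fn_E)$ is invariant under $L$, $R$, and adjoints, and it is graded by parity and frequency. So we may choose $a$ to vanish on it. Let $x,y$ be matrix units in an energy eigenbasis, with $x\ot y$ supported in total energy at most $E$. By~\eqref{eq:expand}, $x_0\bx y_0$ lies in that subspace. Therefore
\[
(x\bx y)(a)=\lambda\,x(a)\Tr y+\mu\,y(a)\Tr x .
\]
It follows that $X=\lambda A_1+\mu A_2$, and so $|\lambda|^2+|\mu|^2=1$.
\end{proof}

If the convolution is commutative, then $L=R$. Lemma~\ref{lem:ball} then gives $|\lambda|\le2^{-1/2}$ on $\fn$, which implies the relaxation law. This proves the second sentence of Theorem~\ref{thm:main}.

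From now on we assume the relaxation law. Thus $|\lambda|,|\mu|<1$ on $\fn$. Let $\fp$ be the sum of the $\fn(\lambda,\mu)$ with $|\lambda|^2+|\mu|^2=1$; for these pairs $\lambda\mu\neq0$. By~\eqref{eq:grading} and Lemma~\ref{lem:ball},
\begin{equation}\label{eq:indec}
\cT=\mathbb{C}\tau\oplus\fp\oplus(\fn\bx\fn).
\end{equation}
We also write $\cT=\cT^\times\oplus\cT^\circ$, where $\cT^\circ=\fn(0,0)$, and $\cT^\times$ is spanned by $\tau$ and all the other $\fn(\lambda,\mu)$.

\begin{lem}[\bf Splitting]\label{lem:split}
The space $\cT^\times$ is the $\bx$-subalgebra generated by $\tau$ and $\fp$, and $L,R$ are invertible on it. Moreover
\[
\cT^\times\bx\cT^\circ=\cT^\circ\bx\cT^\times=0 .
\]
In particular, $\cT^\times$ is a two-sided ideal of $(\cT,\bx)$.
\end{lem}

\begin{proof}
Let $(\lambda,\mu)\neq(0,0)$ lie in the open unit ball. By Lemma~\ref{lem:ball} and~\eqref{eq:grading}, the space $\fn_E(\lambda,\mu)$ is contained in a sum of products $\fn_E(\lambda',\mu')\bx\fn_E(\lambda'',\mu'')$ with $\lambda'\lambda''=\lambda$ and $\mu'\mu''=\mu$. Both new pairs have strictly larger norm than $(\lambda,\mu)$. Only finitely many pairs occur in $\fn_E$. By descending induction on the norm, each nonzero pair that occurs has $\lambda\mu\neq0$, and its eigenspace is generated by $\fp$. This proves the first sentence. Also, $\cT^\circ$ is an ideal by~\eqref{eq:grading}.

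Let $u\in\cT^\times$ and $y\in\fn_E(0,0)$. Choose $k\ge2$ so that $L^iR^j=0$ on $\fn_E(0,0)$ whenever $i+j\ge k-1$. By~\eqref{eq:basic}, $y$ is a sum of products of depth $k$ whose leaves have definite parity and lie in $\cT^\times$ or in $\fn_E(0,0)$. The terms with all leaves in $\cT^\times$ lie in $\cT^\times$, and the others lie in $\cT^\circ$. So the former cancel. We may thus assume that $y$ is a single product with a leaf $z\in\fn_E(0,0)$.

Suppose first that such a leaf has an address $\ell\neq1^k$. In $u\bx y$ its address is $1\ell$, and there is an address $0\ell'$ of the same length and weight. Since $L,R$ are invertible on $\cT^\times$, we can write $u$ as a product of depth $k$ in which all leaves but one carry $\tau$. Place the exceptional leaf in the half of that tree which does not contain $\ell'$. Now use Lemma~\ref{lem:tree} to exchange the leaves $1\ell$ and $0\ell'$ of $u\bx y$. Then $z$ lies in a subtree of depth $k-1$ whose other leaves all carry $\tau$. That subtree evaluates to zero, so $u\bx y=0$.

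In the remaining case, $y=u_1\bx(u_2\bx(\cdots(u_k\bx z)))$ with all $u_i\in\cT^\times$. The exchange law gives
\[
u\bx(u_1\bx x)=(L^{-1}u\bx\tau)\bx(u_1\bx x)=(L^{-1}u\bx u_1)\bx Rx .
\]
Apply this $k$ times, using~\eqref{eq:endo}. We get $u\bx y=u'\bx R^kz=0$ for some $u'\in\cT^\times$. The proof that $y\bx u=0$ is the mirror image.
\end{proof}

\subsection{The modes}

Let $\cP$ be the space of $a\in\cA$ that vanish on $\tau$ and on $\fn\bx\fn$. By~\eqref{eq:expand}, these operators satisfy
\begin{equation}\label{eq:prim}
\Delta(a)=Sa\ot I+I\ot Ta .
\end{equation}
Conversely, if $\tau(a)=0$ and $\Delta(a)=a'\ot I+I\ot a''$, then $a\in\cP$. The space $\cP$ is invariant under $S$, $T$, and adjoints. By~\eqref{eq:indec}, its part $\cP_\omega$ of frequency $\omega$ is the dual of the corresponding part of $\fp$.

\begin{lem}[\bf Canonical relations]\label{lem:modes}
Each $\cP_\omega$ has finite dimension. The space $\cP$ has a basis $\{a_j,a_j^\dag,\gamma_j\}$ that satisfies the canonical relations of Definition~\ref{def:normal}, together with~\eqref{eq:nf1} and~\eqref{eq:nf2}. Only finitely many $\omega_j$ lie below any bound, and $S,T$ are simultaneously diagonalizable on $\cP$.
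\end{lem}

\begin{proof}
Let $\omega\ge0$ and $0\neq a\in\cP_\omega$. We first show that $aP_\omega\neq0$. Otherwise, the least $F$ with $aP_F\neq0$ satisfies $F>\omega$. The operators $Sa$ and $Ta$ also vanish below energy $F$. Restrict~\eqref{eq:prim} to total energy $F$. The two terms on the right are maps
\[
\cH_F\ot\cH_0\to\cH_{F-\omega}\ot\cH_0\qquad\text{and}\qquad\cH_0\ot\cH_F\to\cH_0\ot\cH_{F-\omega}.
\]
They have orthogonal supports and orthogonal ranges. In operator norm, this gives $\|aP_F\|=\max\{\|(Sa)P_F\|,\|(Ta)P_F\|\}$. By iteration,
\[
\|aP_F\|=\max_{i+j=k}\|(S^iT^ja)P_F\| .
\]
The right side tends to zero by relaxation, which is a contradiction.

Hence $\cP_\omega$ embeds in the maps from $\cH_\omega$ to $\cH_0$. This gives the two finiteness claims. It also shows that $\|a\|_\tau^2=\tau(aa^\dag)$ defines a Hilbert norm on $\cP_\omega$. Applying $\tau\ot\tau$ to $\Delta(aa^\dag)$ gives
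\begin{equation}\label{eq:sphere}
\|a\|_\tau^2=\|Sa\|_\tau^2+\|Ta\|_\tau^2 .
\end{equation}
On each parity component of $\cP_\omega$, put the commuting maps $S,T$ in triangular form in one orthonormal basis. By~\eqref{eq:sphere}, the squared moduli of all their entries sum to the dimension. Each diagonal pair is a joint eigenvalue on $\fp$, so it lies on the unit sphere. Hence all off-diagonal entries vanish. For $\omega>0$, take these basis vectors as the $a_j$. They satisfy~\eqref{eq:nf1}.

Let $a,b\in\cP$ be joint eigenvectors of definite parity, with eigenvalues $(s,t)$ and $(s',t')$. Then $z=[a,b\}$ satisfies
\[
\Delta(z)=ss'\,z\ot I+tt'\,I\ot z .
\]
Applying $\tau\ot\tau$ gives $\tau(z)=(ss'+tt')\tau(z)$. So $z-\tau(z)I$ satisfies the same equation, and it lies in $\cP$. But $|ss'|^2+|tt'|^2<1$, so it is zero. By linearity, $[a,b\}=\tau([a,b\})I$ for all $a,b\in\cP$ of definite parity. Since $a_j\tau=0$, and $\tau$ vanishes on operators that are odd or have nonzero frequency, this gives all the relations that involve the $a_j$.

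It remains to treat $\cP_0$. Suppose that it contains a nonzero even Hermitian operator $a$. On $\cH_0^{\ot2^k}$, the operator $\Delta_k(a)$ is a sum of $2^k$ nonzero traceless Hermitian operators on different factors. So it has more than $2^k$ distinct eigenvalues. It also has the spectrum of $a$ on $\cH_0$, which is impossible for large $k$. Hence $\cP_0$ is odd. Take the $\gamma_j$ to be an orthonormal basis of its Hermitian part. Then $[\gamma_i,\gamma_j\}=2\delta_{ij}$, and~\eqref{eq:prim} and~\eqref{eq:sphere} give~\eqref{eq:nf2} with the stated properties.
\end{proof}

Let $\cN$ be the unital algebra generated by $\cP$. Let $\Cl$ be the unital algebra generated by the $\gamma_j$ on $\cH_0$.

\begin{lem}[\bf Fock space]\label{lem:fock}
We have $\cH\simeq\mathcal F\ot\cH_0$ and $h=\sum_j\omega_ja_j^\dag a_j$. The $\gamma_J$ form an orthonormal basis of $\Cl$, and $\cT^\times\cap\cT_0=\Cl\,\tau$.
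\end{lem}

\begin{proof}
\emph{Step 1: an element of $\cT^\times$ is determined by its values on $\cN$.}
On $\cT^\times$ define $x\cdot y=L^{-1}x\bx R^{-1}y$, as in the quasigroup theorem. By~\eqref{eq:endo}, this product has unit $\tau$ and satisfies~\eqref{eq:exchange}. Setting some inputs equal to $\tau$ shows that it is associative and graded commutative; this is the Eckmann--Hilton argument~\cite{EH}.

Choose a basis $\{b_i\}$ of $\cP$ consisting of joint eigenvectors of definite parity and frequency. Let $\{p_i\}$ be the dual basis of $\fp$. On joint eigenvectors the two products differ by a nonzero scalar. By Lemma~\ref{lem:split}, $\cT^\times$ is therefore spanned by $\tau$ and the monomials
\[
p_{i_1}\bx(p_{i_2}\bx(\cdots\bx p_{i_q})),\qquad i_1\le\dots\le i_q,
\]
in which no odd $p_i$ is repeated.

Evaluate such a monomial on $b_{j_1}\cdots b_{j_l}$. By~\eqref{eq:prim}, the result is a sum over the ways of distributing the $b$'s among the $q$ slots. An empty slot contributes $p_i(I)=0$. So the value is zero for $l<q$. For $l=q$ it is zero unless the two lists of indices agree up to order. If they agree, the surviving terms differ only by permuting equal even factors, so they are equal and nonzero. Thus a nontrivial combination of monomials is detected by the product of $b$'s that matches one of its terms of least degree.

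\emph{Step 2: $\cN\cT^\times\subset\cT^\times$.}
Every element of $\cT^\times$ has the form $x\bx\tau$ with $x\in\cT^\times$. If $b_i$ has eigenvalues $(s,t)$ and $x$ has definite parity, then~\eqref{eq:prim} gives
\[
b_i(x\bx\tau)=\pm s\,(b_ix)\bx\tau\pm t\,x\bx(b_i\tau).
\]
Both terms lie in the ideal $\cT^\times$.

\emph{Step 3: $P_E\in\cT^\times$ for all $E$.}
This holds for $E=0$. For $E>0$, energy conservation gives
\[
\sum_{E_1+E_2=E}P_{E_1}\bx P_{E_2}=\sum_{F\le E}(\dim\cH'_{E-F})\,P_F .
\]
Each term on the left has a factor of energy less than $E$. The coefficient of $P_E$ on the right is $D_0$. The claim follows by induction, because $\cT^\times$ is an ideal.

\emph{Step 4: the joint kernel of the $a_j$ is $\cH_0$.}
Let $Q_E$ project onto the part of this kernel in $\cH_E$. It equals $P_E$ times a polynomial in $\sum_{\omega_j\le E}a_j^\dag a_j$. So $Q_E\in\cT^\times$ by Steps 2 and 3.

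The functional $Q_E$ vanishes on normally ordered monomials that contain some $a_j$ or $a_j^\dag$. It also vanishes on $\gamma_J$ for $J\neq\emptyset$. For odd $|J|$ this follows from parity. For even $|J|$, conjugation by a $\gamma_j$ with $j\in J$ fixes $Q_E$ and changes the sign of $\gamma_J$. The same statements hold for $\tau=Q_0/D_0$. By Step 1, $Q_E=(\Tr Q_E)\tau$, so $Q_E=0$ for $E>0$.

It follows that $\cH_E=\sum_ja_j^\dag\cH_{E-\omega_j}$ for $E>0$. With the canonical relations, this gives the Fock decomposition and the formula for $h$. Step 4 also shows that the $\gamma_J$ are orthonormal. Finally, $\Cl\,\tau\subset\cT^\times\cap\cT_0$ by Step 2. By Step 1 and normal ordering, an element of $\cT^\times\cap\cT_0$ is determined by its values on $\Cl$. So the two spaces have the same dimension.
\end{proof}

\subsection{The finite group on the ground space}

In this subsection all operators act on $\cH_0$. By energy conservation, $\Delta_k$ restricts to a unital $*$-homomorphism from the operators on $\cH_0$ to those on $\cH_0^{\ot2^k}$. It preserves spectra and the normalized trace. Call a nonzero even operator $v$ \emph{factorizing} if $\Delta_k(v)$ is a tensor product of $2^k$ even operators for every $k$.

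\begin{lem}[\bf Existence of factorizing operators]\label{lem:null}
Let $\cC\neq0$ be a space of operators on $\cH_0$, graded by parity, with $\Delta(\cC)\subset\cC\ot\cC$. Then $\cC$ contains a factorizing operator.
\end{lem}

\begin{proof}
The dual space $V=\cC^*$ is a quotient of the algebra $(\cT_0,\bx)$. So it obeys Lemma~\ref{lem:tree}, and $V\bx V=V$ by~\eqref{eq:basic}.

Fix $k$. Let $\cR$ be the free graded-commutative algebra on $k+1$ copies $V_0,\dots,V_k$ of $V$. It is graded by the degrees in the separate copies. Put $\mathbf d=\big(\binom k0,\dots,\binom kk\big)$. Assign the leaves of weight $j$ to the copy $V_j$. By Lemma~\ref{lem:tree}, the product of depth $k$ then induces a surjective linear map $\cR_{\mathbf d}\to V$. Let $\mathcal J$ be its kernel.

A tuple $(v_0,\dots,v_k)$ of even elements of $\cC$ defines an evaluation homomorphism $\cR\to\mathbb{C}$, which kills the odd generators. We claim that $\mathcal J$ vanishes at some tuple with all $v_j\neq0$.

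Suppose not. Then all of $\cR_{\mathbf d}$ vanishes on the zero set of $\mathcal J$. Let $\mathcal O$ be the ideal generated by the odd generators. It is nilpotent, and $\cR/\mathcal O$ is a polynomial ring in finitely many variables. By Hilbert's Nullstellensatz, some power of $\cR_{\mathbf d}$ lies in $\mathcal J\cR+\mathcal O$. Hence a higher power, say the $N$-th, lies in $\mathcal J\cR$. Comparing degrees gives
\begin{equation}\label{eq:null}
\cR_{N\mathbf d}=(\cR_{\mathbf d})^N=\mathcal J\,\cR_{(N-1)\mathbf d}.
\end{equation}
Now consider a product of depth $N+k$ in $V$. It has $N$ subtrees of depth $k$ whose roots have addresses of weight one. Fix the leaves outside these subtrees. By Lemma~\ref{lem:tree}, leaves of equal weight can be permuted among these subtrees. So, with the sign rule, the product is a linear function on $\cR_{N\mathbf d}$. This function vanishes on $\mathcal J\cR_{(N-1)\mathbf d}$, because there the first subtree evaluates to zero. By~\eqref{eq:null}, all products of depth $N+k$ vanish. This contradicts $V\bx V=V\neq0$ and proves the claim.

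For a tuple as in the claim, evaluation on $\cR_{\mathbf d}$ factors through $V$. This means that
\[
\bigotimes_{\ell\in\{0,1\}^k}v_{\wt(\ell)}=\Delta_k(v)
\]
for some nonzero even $v\in\cC$. Let $X_k$ be the set of even unit vectors $v\in\cC$ for which $\Delta_k(v)$ is a product of even factors. We have shown that $X_k$ is nonempty, and it is compact. Also $X_{k+1}\subset X_k$, since $\Delta_{k+1}=\Delta^{\ot2^k}\Delta_k$ and $\Delta$ has an even linear left inverse. Any element of $\bigcap_kX_k$ is factorizing.
\end{proof}

\begin{lem}[\bf The group]\label{lem:group}
The factorizing operators are multiples of unitaries. Modulo scalars they form a finite group $G$. Choose unitary representatives $w_g$, with $w_1=I$. Then $\Delta(w_g)=c(g)w_{\alpha g}\ot w_{\beta g}$ for commuting automorphisms $\alpha,\beta$ and phases $c(g)$. The $w_g\gamma_J$ form an orthonormal basis of the operators on $\cH_0$.
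\end{lem}

\begin{proof}
Let $G$ be the set of lines $[v]$ spanned by factorizing operators. If $\Delta(v)=v'\ot v''$, then $v'$ and $v''$ are factorizing. Put $\alpha[v]=[v']$ and $\beta[v]=[v'']$. The exchange law gives $\alpha\beta=\beta\alpha$. Adjoints and nonzero products of factorizing operators are factorizing, and $\alpha,\beta$ respect both operations.

\emph{Non-scalars stay non-scalar.}
Suppose that $\alpha[v]=[I]$. Then $\alpha\beta^j[v]=[I]$ for all $j$, so $\Delta(T^jv)=I\ot T^{j+1}v$. Hence $\|T^jv-\tau(v)I\|$ is independent of $j$. It tends to zero by relaxation, so $v$ is scalar. The same argument applies to $\beta$. Therefore, if $v$ is not scalar, then no factor of $\Delta_k(v)$ is scalar.

\emph{Unitarity.}
Suppose that $v^\dag v$ is not scalar. Then $\Delta_k(v^\dag v)$ is a product of $2^k$ positive non-scalar factors. The projection onto its top eigenspace has normalized trace at most $(1-1/D_0)^{2^k}$. This trace equals the one for $v^\dag v$, which is at least $1/D_0$. For large $k$ we have a contradiction. So $G$ is a group, and $\alpha,\beta$ are injective endomorphisms.

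\emph{Finiteness.}
Let $v$ be a non-scalar factorizing unitary, and take $k=D_0$. The $k$ factors of weight one in $\Delta_k(v)$ are multiples of one non-scalar unitary. Let $\zeta\neq1$ be a ratio of two of its eigenvalues. Then the spectrum of $v$ contains $z,z\zeta,\dots,z\zeta^{D_0}$ for some $z$. Two of these numbers coincide, so the spectrum contains a full coset of a nontrivial finite subgroup of the circle. Thus $v$ has distance at least $1$ from every scalar. Unitaries on different lines of $G$ are therefore at distance at least $1$. By compactness $G$ is finite, and $\alpha,\beta$ are automorphisms.

\emph{Orthogonality.}
We have $|\tau(w_g)|=|\tau(w_{\alpha g})|\,|\tau(w_{\beta g})|$. The maximum of $|\tau(w_g)|$ over $g\neq1$ is less than $1$ and at most its own square. So it is zero. Next we show that $\tau(w_g\gamma_J)=0$ for $g\neq1$, by induction on $|J|$. Expanding $(\tau\ot\tau)\Delta(w_g\gamma_J)$ gives a combination of terms
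\[
\tau(w_{\alpha g}n')\,\tau(w_{\beta g}n''),
\]
where $n',n''$ are products of $\gamma$'s of total degree $|J|$. For $|J|\ge1$, one of them has degree less than $|J|$, so each term vanishes. Hence the $w_g\gamma_J$ are orthonormal.

\emph{Completeness.}
By Lemmas~\ref{lem:split} and~\ref{lem:fock}, $\Cl\,\tau$ is an ideal of $(\cT_0,\bx)$. Its annihilator is the orthogonal complement $\Cl^\perp$. Thus $\Delta(\Cl^\perp)\subset\Cl^\perp\ot\Cl^\perp$. The orthogonal complement of all the $w_g\gamma_J$ is $\cC=\bigcap_gw_g\Cl^\perp$, and
\[
\Delta(\cC)\subset\bigcap_g\big(w_{\alpha g}\Cl^\perp\ot w_{\beta g}\Cl^\perp\big)=\cC\ot\cC .
\]
If $\cC\neq0$, then Lemma~\ref{lem:null} places some $w_g$ in $\cC$. This is impossible, since $\cC$ is orthogonal to $w_g$.
\end{proof}

\subsection{Extending the group to excited states}

\begin{lem}[\bf Extension]\label{lem:lift}
The $w_g$ extend to a projective representation by even unitaries $W_g$ on $\cH$. These commute with $h$, satisfy~\eqref{eq:nf3}, and preserve each $\cP_\omega$ under conjugation.
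\end{lem}

\begin{proof}
Extend $w_g$ by zero to $\cH$, and define even functionals $e_g(a)=\tau(w_g^\dag a)$. Then $e_{\alpha g}\bx e_{\beta g}=c(g)e_g$. Let
\[
S_g=(\id\ot e_{\beta g})\Delta ,
\]
acting on bounded even operators that commute with $h$. The block of $S_g(a)$ on $\cH_0$ depends only on the block of $a$ on $\cH_0$. On these ground blocks, $S_g$ sends $w_g$ to $c(g)w_{\alpha g}$. Apply the exchange law to $(x\bx y)\bx(e_{\alpha\beta g}\bx e_{\beta\beta g})$. It shows that $\Delta S_g$ equals $(S_{\alpha g}\ot S_{\beta g})\Delta$ up to a phase.

Let $q$ be the order of $\alpha$. Let $\Phi_g$ be $S_{\alpha^{q-1}g}\cdots S_{\alpha g}S_g$, multiplied by the phase that makes it fix the ground block $w_g$. Then
\begin{equation}\label{eq:intertwine}
\Delta\Phi_g=(\Phi_{\alpha g}\ot\Phi_{\beta g})\Delta .
\end{equation}
Indeed, the two sides agree up to a phase, and they give the same ground block when applied to $w_g$.

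The Schwarz inequality for the completely positive map $\id\ot\tau$, applied to $(I\ot w_{\beta g}^\dag)\Delta(z)$, gives $S_g(z)^\dag S_g(z)\le S(z^\dag z)$. Hence
\[
\Phi_g^k(z)^\dag\,\Phi_g^k(z)\le S^{qk}(z^\dag z).
\]
If $z$ has zero ground block, then $\tau(z^\dag z)=0$. By relaxation, $\Phi_g^k(z)$ then tends to zero exponentially on each finite-dimensional space $\cH_{\le E}$. The same argument, with $S\ot S$, applies to $\Phi_g\ot\Phi_{g'}$ and to operators that commute with the total energy. In both settings, a fixed point is therefore determined by its ground block.

Take $z=\Phi_g(w_g)-w_g$. We see that $\Phi_g^k(w_g)$ converges on each $\cH_{\le E}$. The limit $W_g$ is an even contraction that commutes with $h$, is fixed by $\Phi_g$, and has ground block $w_g$. By~\eqref{eq:intertwine}, both sides of~\eqref{eq:nf3} are fixed by $\Phi_{\alpha g}\ot\Phi_{\beta g}$. They have the same ground block, so they are equal.

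By~\eqref{eq:nf3}, $S_{gg'}$ sends $W_gW_{g'}$ to a multiple of $W_{\alpha g}W_{\alpha g'}$. So $W_gW_{g'}$ is an eigenvector of $\Phi_{gg'}$, and its ground block shows that the eigenvalue is $1$. By uniqueness it is a multiple of $W_{gg'}$. In the same way, $W_g^\dag W_g$ and $W_gW_g^\dag$ are fixed by $\Phi_1=S^q$, so both equal $I$.

Finally, let $a\in\cP_\omega$. By~\eqref{eq:prim} and~\eqref{eq:nf3}, $\Delta(W_gaW_g^\dag)$ has the form $a'\ot I+I\ot a''$. Also $\tau(W_gaW_g^\dag)=0$. So $W_gaW_g^\dag\in\cP_\omega$.
\end{proof}

Lemmas~\ref{lem:modes}, \ref{lem:fock}, \ref{lem:group}, and~\ref{lem:lift} together give a normal form.

\subsection{The converse}

Suppose that a convolution has a normal form. By parts 1 and 2 of Definition~\ref{def:normal}, the operators $nW_g$, with $n\in\cN$ and $g\in G$, separate the elements of $\cT$. So both laws can be tested on them.

On each generator, $\Delta_2$ is invariant under the swap of the two middle factors, because $ST=TS$ and $\alpha\beta=\beta\alpha$. This swap is an algebra automorphism, so the exchange law holds.

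For $g\neq1$, normal ordering and orthogonality give $\tau(nW_g)=0$ for all $n\in\cN$. Hence $(\id\ot\tau)\Delta$ kills $nW_g$. On polynomials of bounded degree in the $\gamma$'s and finitely many $a_j,a_j^\dag$, the same map is triangular with respect to degree. Its eigenvalues in positive degree are products of numbers of modulus less than $1$. It also preserves $\tau$, so its powers send $n$ to $\tau(n)I$ in the limit. The same holds for $(\tau\ot\id)\Delta$. This proves the relaxation law, and completes the proof of Theorem~\ref{thm:main}.

\section{Proofs for DV systems}

\begin{proof}[Proof of Theorem~\ref{thm:DV}]
A DV system has no odd operators and no positive frequencies. So a normal form has no modes, and it is the same thing as condition 3. By Theorem~\ref{thm:main}, conditions 1 and 3 are equivalent.

Condition 3 gives $\tau\bx\sigma=\rho\bx\tau=\tau$. So convolution with a fixed state, on either side, is a unital channel. Such channels do not decrease entropy, which gives condition 2. Conversely, condition 2 forces $\rho\bx\tau=\tau\bx\rho=\tau$, which gives condition 1.

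If the four-input product is symmetric, then the exchange law holds. The convolution is also commutative, because $\cT\bx\cT=\cT$. So Theorem~\ref{thm:main} applies.

Finally, $\Delta(\sum_gf(g)w_g)=\sum_gf(g)c(g)\,w_{\alpha g}\ot w_{\beta g}$ has operator Schmidt rank equal to the size of the support of $f$. So the multiples of the $w_g$ are exactly the operators whose image under $\Delta$ is a tensor product. This proves uniqueness.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prime}]
The group $G$ has order $d^2$. It is not cyclic, since the $w_g$ do not all commute. So $G\simeq\mathbb{Z}_d^2$. We can choose generators and phases so that the two unitaries have order $d$ and commutator $e^{2\pi i/d}$. Such a pair on $\mathbb{C}^d$ is unitarily equivalent to the Pauli pair $Z,X$.

We may thus use the Weyl operators. They satisfy $w_xw_y=\xi^{[x,y]/2}w_{x+y}$, where $[x,y]$ is the symplectic form on $\mathbb{Z}_d^2$. The map $w_x\mapsto c(x)w_{\alpha x}\ot w_{\beta x}$ preserves commutators exactly when $\det\alpha+\det\beta=1$. It is then a $*$-homomorphism exactly when $c$ is a character. Every unital $*$-homomorphism from the operators on $\mathbb{C}^d$ to those on $\mathbb{C}^d\ot\mathbb{C}^d$ has the form $a\mapsto U^\dag(a\ot I)U$. So all these parameters occur.
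\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
For odd $D$, use the ring $\mathbb{Z}_D$ and $s=1/2$. For $D=2^n$ with $n\ge2$, use the field $\mathbb{F}_{2^n}$ and any $s\neq0,1$. Put
\[
U\ket{i,j}=\ket{si+(1-s)j,\ i-j}.
\]
For the shifts $X_q$, and the operators $Z_\chi$ of multiplication by additive characters, we get
\[
\Delta(X_q)=X_q\ot X_q,\qquad \Delta(Z_\chi)=Z_{\chi(s\,\cdot)}\ot Z_{\chi((1-s)\,\cdot)} .
\]
This is of the form~\eqref{eq:duality}, and it is commutative for $s=1/2$. Tensor products of these examples cover all $D\not\equiv2\pmod4$.

For the obstructions we use the following fact. Suppose that the $w_g$ can be rescaled to an ordinary representation on a subgroup $K$. Its character vanishes off the identity, so it is a multiple of the regular representation. Hence $|K|$ divides $D$.

Let $D\equiv2\pmod4$. Every Sylow $2$-subgroup $K$ of $G$ has order $4$. The $w_g$ with $g\in K$ do not all commute; otherwise we could rescale them to fix a common eigenvector, and then $4$ would divide $D$. So $K\simeq\mathbb{Z}_2^2$, and the unitaries of any two generators $g,g'$ anticommute. The same holds for $\alpha K$ and $\beta K$. But then $w_{\alpha g}\ot w_{\beta g}$ commutes with $w_{\alpha g'}\ot w_{\beta g'}$. This is impossible, since $\Delta$ is a homomorphism.

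Now let the convolution be commutative and obey the exchange law. Then Theorem~\ref{thm:main} applies, and $\alpha=\beta$. Let $\theta\in H^2(G,U(1))$ be the class of the projective representation. Applying $\Delta$ gives $\theta=\alpha^*(\theta^2)$. So $\theta$ and $\theta^2$ have the same finite order, which must be odd. For a Sylow $2$-subgroup $K$, the group $H^2(K,U(1))$ is annihilated by $|K|$. Hence $\theta$ is trivial on $K$, and $|K|$ divides $D$. Since $|K|$ is the $2$-part of $D^2$, the number $D$ is odd.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exotic}]
The map~\eqref{eq:exotic} permutes the computational basis, so it is unitary. Define
\[
w_{a,b,u,v}\ket{x,y}=\xi^{ux+vy}\ket{x+a,\ y+ax+b}.
\]
These $d^4$ unitaries are closed under products up to phases, and all but the identity are traceless. So they form a nice error basis. Its group is non-abelian, because
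\[
w_{1,0,0,0}^\dag\,w_{0,0,0,1}\,w_{1,0,0,0}=w_{0,0,1,1}.
\]
The affine map $(x,y)\mapsto(x+a,y+ax+b)$ respects midpoints. It shifts both $x$ and $y-x^2/2$ by constants. Applied to both inputs of~\eqref{eq:exotic}, it therefore moves the first output in the same way and fixes the second. Hence
\[
\Delta(w_{a,b,u,v})=w_{a,b,u/2,v/2}\ot w_{a,b,u/2,v/2}.
\]
The map on the labels is bijective, and it is multiplicative because $\Delta$ is. So~\eqref{eq:duality} holds with $\alpha=\beta$. Theorem~\ref{thm:DV} now gives both laws and the uniqueness of the group.

Let $f(x,y)=x^3-3xy$. Call the two outputs of~\eqref{eq:exotic} $(\bar x,\bar y)$ and $(\delta_1,\delta_2)$. Expanding gives
\[
f(x,y)+f(x',y')=2f(\bar x,\bar y)-\tfrac32\delta_1\delta_2 .
\]
So $U(\psi_j\ot\psi_j)$ is a product vector whose first factor is $\psi_{2j}$.
\end{proof}

\section{Proof of the central limit theorem}

\begin{proof}[Proof of Theorem~\ref{thm:CLT}]
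We have $\rho_k=\rho^{\ot2^k}\circ\Delta_k$. For the fields we follow the moment method of Giri and von Waldenfels~\cite{GvW78}. For the group we follow the characteristic-function method of~\cite{BGJ}.

\emph{The fields.}
By Lemma~\ref{lem:modes}, it is enough to consider $n=b_1\cdots b_l$, where each $b_i$ is a joint eigenvector of definite parity with eigenvalues $(s_i,t_i)$. Then
\[
\Delta_k(b_i)=\sum_\ell c_i(\ell)\,b_i^{(\ell)},\qquad c_i(\ell)=s_i^{k-\wt(\ell)}t_i^{\wt(\ell)},
\]
where $b^{(\ell)}$ acts on the leaf $\ell$. Here $\sum_\ell|c_i(\ell)|^2=1$, and $|c_i(\ell)|\le\kappa^k$ for some $\kappa<1$ that depends on $n$.

Expand $\rho_k(n)$, and group the terms by the partition of $\{1,\dots,l\}$ that records which factors share a leaf. A partition with a singleton contributes zero, since $\rho$ is centered. For a block $B$ with $|B|\ge2$, the Cauchy--Schwarz inequality gives
\[
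\sum_\ell\prod_{i\in B}|c_i(\ell)|\le\kappa^{k(|B|-2)} .
\]
So only pairings contribute in the limit. By the same bound, dropping the condition that different pairs use different leaves changes the sum by $o(1)$. Also $\rho_k(b_ib_j)=\rho(b_ib_j)\sum_\ell c_i(\ell)c_j(\ell)$. Hence $\rho_k(n)$ is bounded in $k$, and $\rho_k$ obeys Wick's rule up to an error $o(1)$.

\emph{Compactness.}
The numbers $\rho_k(a_j^\dag a_j)$ do not depend on $k$. All but finitely many vanish, because $\rho$ has bounded energy. So the moments of $h$ in $\rho_k$ are those of one fixed element of $\cN$, and each is bounded in $k$. Since every $\cH_{\le E}$ has finite dimension, $\{\rho_k\}$ is relatively compact in trace norm. Each $nW_g$ is bounded relative to a power of $I+h$. So its expectation passes to the limit along any convergent subsequence. In particular, all limit points obey Wick's rule.

\emph{The group.}
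Up to a phase, $\Delta_k(W_g)$ is the tensor product whose factor at a leaf of weight $j$ is $W_{\alpha^{k-j}\beta^jg}$. This label depends only on $j$ modulo $r$. So every label that occurs does so at least $N_k$ times. Suppose that $|\rho_k(W_g)|<1$. Then at least $N_k$ factors have expectation of modulus at most $\eta=\eta(\rho)$, and
\begin{equation}\label{eq:gap}
|\rho_k(W_g)|\le\eta^{N_k}.
\end{equation}
The operator $\Delta_k(nW_g)$ is a sum of $2^{kl}$ terms, each of which changes at most $l$ of these factors. So for $N_k>l$ we also have
\[
|\rho_k(nW_g)|\le C\,2^{kl}\,\eta^{N_k-l},
\]
with $C$ independent of $k$. This bound tends to zero, since $N_k\sim2^k/r$. Given a convergent subsequence, pass to a further one on which the set $\{g:|\rho_k(W_g)|=1\}$ is constant. The limit then satisfies the second condition for a Gaussian state.

\emph{DV systems.}
By Parseval's identity and~\eqref{eq:gap}, $\|\rho_k-\cM(\rho_k)\|_2^2\le D\eta^{2N_k}$. The inequality $\|\cdot\|_1\le\sqrt D\,\|\cdot\|_2$ gives the stated rate.

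The characteristic function of a Gaussian state is supported on a subgroup $K$. Two such functions with the same $K$ differ by a one-dimensional character of $K$. So there are finitely many Gaussian states. By~\eqref{eq:duality}, the map $\sigma\mapsto\sigma\bx\sigma$ sends this set to itself.

In the commutative case, two Gaussian states with the same image have the same $\Xi^2$. So they have the same $K$, and they differ by a character with values $\pm1$. By Theorem~\ref{thm:dim}, $|G|$ is odd, so this character is trivial. The map therefore permutes the Gaussian states. Each of them is periodic, and hence is a limit point.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:match}]
Take a normal form. A bosonic mode would make the dimension infinite, and a fermionic mode would make it even. So $\cH=\cH_0$ and $h=0$. By~\eqref{eq:count}, $m=0$. The even operators $W_g$ then span all operators, so the grading of the operators is trivial. We are therefore in the DV case of Theorem~\ref{thm:CLT}.
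\end{proof}

\end{document}
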